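# The price of demand uncertainty for on-time delivery in the vehicle routing problem with stochastic demands and time windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A carrier that promises on-time delivery needs spare vehicles when demands are uncertain. This paper bounds how many. Travel times are metric, demands are independent and at most one vehicle load, and vehicles may reload. Each customer requires an on-time probability between $1/2$ and $1-\varepsilon$. Let $\Delta$ be the ratio of the largest to the smallest depot distance, and let $\varphi(x)=\ln(16x)/\ln\ln(16x)$. It is shown that if $m$ vehicles meet the requirements when all demands are known in advance, then $O(\varphi(1/\varepsilon)\varphi(\Delta))\,m$ vehicles meet exactly the same requirements without this knowledge. These vehicles run in convoys on a timetable drawn at random before the day begins, and missed customers are served afterwards. The factor does not depend on the number of customers, the time windows or the demand distributions. Its order in each parameter is optimal when the other is fixed, even if routes may be fully re-optimized. If $\Delta$ is unrestricted, the ratio of fleet sizes can be $\Omega(n^{1/4})$ with $n$ customers. The main tool is a tour partitioning theorem for arbitrary time windows.

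## 1. Introduction

In the vehicle routing problem (VRP) of Dantzig and Ramser (1959), capacitated vehicles carry goods from a depot to customers. In the vehicle routing problem with stochastic demands and time windows (VRPSD-TW), each customer has a delivery interval, and its demand is unknown when the routes are planned. A vehicle may then run out of stock, and the time needed to reload may make a delivery late.

Chang (2005) and Lei et al. (2011) minimized expected cost in this setting. Zhang, Lam and Chen (2016) turned attention to the probability that each customer is served on time. The primary objective of their third model is the smallest fleet that gives every customer a required probability. On a four-customer network they found that this fleet depends on the demand distribution and on the recourse policy. They left larger instances for further study.

Their findings raise a basic question: how much of the fleet is needed only because the demands are unknown? The natural benchmark is a carrier that makes the same promises but sees all demands in advance. The ratio of the two fleet sizes is called here the *price of demand uncertainty*. It limits what better recourse or earlier demand information can save.

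This paper contributes in three respects. Throughout, travel times are metric, demands are independent and at most one vehicle load, and the required probabilities lie in $[1/2,1-\varepsilon]$. The *spread* $\Delta$ is the ratio of the largest to the smallest depot distance, and $\varphi(x)$ grows like $\log x/\log\log x$.

Firstly, tour partitioning is extended to arbitrary time windows (Theorem 1). A fleet must be large enough to visit the customers, and large enough to hold the goods that are on the road at any moment. When vehicles may reload, these two conditions are shown to be sufficient up to a factor $O(\varphi(\Delta))$, and this order is best possible.

Secondly, the price of demand uncertainty is shown to be $O(\varphi(1/\varepsilon)\varphi(\Delta))$, with no reduction in any required probability (Theorem 2). The policy needs no re-routing. It differs from those of Zhang et al. (2016) in that the timetable is drawn at random, vehicles travel in convoys, and a customer who is missed is served at the end of the day.

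Thirdly, the price is shown to be $\Omega(\max\{\varphi(1/\varepsilon),\varphi(\Delta)\})$ in the worst case, even under full re-optimization (Theorem 3). Its order is thus determined in each parameter when the other is fixed. When both grow, a gap remains between the maximum and the product.

Section 2 discusses related work, and Section 3 defines the models. The policy is constructed in Section 4, and the worst-case examples are given in Section 5. Section 6 concludes. The proofs are collected in two appendices.

## 2. Literature review

Without time windows, demand uncertainty raises travel cost by only a constant factor. The argument goes back to Haimovich and Rinnooy Kan (1985), who cut one tour into vehicle loads and charged the extra travel to a radial lower bound. Bertsimas (1992) and Gupta et al. (2012) adapted it to stochastic demands. For split deliveries, Zhao and Xiao (2026a) gave an *a priori* policy whose expected cost is at most twice the optimum with known demands. They also showed that no fixed-order policy has a better guarantee. Bertazzi and Secomandi (2020) bounded the benefit of the preventive restocking studied by Yang et al. (2000). All these policies insert depot visits that delay later customers, so their guarantees do not extend to on-time probabilities.

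With time windows, several classical heuristics have worst-case ratios linear in the number of customers, even for known demands (Solomon 1986). Research on the VRPSD-TW has concentrated on models, heuristics and exact methods (Lei et al. 2011; Zhang et al. 2016; De La Vega et al. 2023). A worst-case comparison of its fleet size with that under perfect information does not appear to have been made. In optimal stopping, comparisons of this kind are known as prophet inequalities (Krengel and Sucheston 1977).

Cooperation between vehicles has been studied in the form of paired routes (Ak and Erera 2007), backup vehicles (Erera et al. 2009) and overlapping routes (Ledvina et al. 2022). Zhang et al. (2016) cautioned that passing customers to the end of another route may cause serious lateness. The convoys used below share capacity without changing any visit time.

Several known techniques are used. The load bound in Eq. (3) is a weighted form of the time-indexed relaxation of machine minimization, for which Chuzhoy et al. (2004) proved an integrality gap of order $\log n/\log\log n$. Charging a batch to its predecessor follows the linear grouping of Fernandez de la Vega and Lueker (1981). Fractional assignments are rounded by the theorem of Lenstra et al. (1990). Building a plan from a few sampled scenarios is in the spirit of Gupta et al. (2004), and two of the samples are antithetic (Hammersley and Morton 1956).

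## 3. Model formulation

Let $0$ be the depot and $\mathbf V=\{1,\dots,n\}$ the customer set. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $c(i,j)$ | travel time between vertices $i$ and $j$ |
| $r_i=c(0,i)>0$ | depot distance of customer $i$ |
| $\Delta=\max_i r_i/\min_i r_i$ | spread |
| $[a_i,b_i]$ | time window of customer $i$ |
| $D_i$, $F_i$ | demand of customer $i$ and its non-decreasing quantile function |
| $\alpha_i\in[1/2,1-\varepsilon]$ | required on-time probability, where $0<\varepsilon\le 1/2$ |
| $\varphi(x)$ | $\ln(16x)/\ln\ln(16x)$, for $x\ge1$ |

The following assumptions are made.

1. Travel times are symmetric and satisfy the triangle inequality. Customers may share a location.
2. The vehicle capacity is 1. Demands are independent, and each takes finitely many values in $(0,1]$.
3. Vehicles are at the depot at time 0. They may wait at vertices and reload any number of times. Loading and service take no time. An arc is completed once entered, and goods are not transferred between vehicles.
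4. Since customer $i$ cannot be reached before time $r_i$, windows satisfy $r_i\le a_i\le b_i$.
5. A customer is *on time* if its whole demand is delivered during its window. Other customers may be served later, and the working day has no fixed end.

The objective is to minimize the number of vehicles subject to

$$\mathrm P\{i\text{ is on time}\}\ge\alpha_i,\qquad i\in\mathbf V. \tag{1}$$

Policies may be randomized, and the probability is over both the demands and the policy's random choices. Travel cost is not considered. Three models are compared.

**PI (perfect information).** All demands are known at time 0. Any routes may be used, and a demand may be split between visits and vehicles.

**RO (re-optimization).** The same actions are allowed, but $D_i$ becomes known only at time $a_i$. No visit is needed to learn it. This model includes the detour-to-depot and preventive restocking policies of Zhang et al. (2016).

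**FT (fixed timetable).** Routes, reloading stops and visit times are fixed, possibly by a lottery, before any demand is seen. Several vehicles may follow the same route. A demand is learned at the scheduled visit, which lies in the window. It is then either delivered in full by one vehicle or postponed until the timetable is finished.

The minimum fleet sizes satisfy $m_{\rm PI}\le m_{\rm RO}\le m_{\rm FT}\le n$. The upper bound below is proved for $m_{\rm FT}/m_{\rm PI}$ and the lower bound for $m_{\rm RO}/m_{\rm PI}$, so both bounds apply to both ratios. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4. Fixed-timetable policy

The policy is built in two stages. The customers are first divided into trips of bounded expected load, and each trip is then given to a convoy. The proofs for this section are in Appendix A.

### 4.1 Tour partitioning with time windows

A *sweep* is a sequence of distinct customers with times $t_i\in[a_i,b_i]$ such that $t_{i'}-t_i\ge c(i,i')$ whenever $i$ precedes $i'$. It is a feasible route for a vehicle of unlimited capacity. For each of its customers, put

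$$I_i=[x_i,y_i)=[t_i-r_i,\;t_i+r_i). \tag{2}$$

By the triangle inequality, both $x_i$ and $y_i$ are non-decreasing along the sweep. A *trip* is a sweep driven from depot to depot without reloading. It occupies a vehicle from the first $x_i$ to the last $y_i$. By Assumption 4, it starts at a non-negative time.

Let the customers of $\mathbf W\subseteq\mathbf V$ have weights $w_i\in(0,1]$. A *load plan of value $B$* gives each $i\in\mathbf W$ a finitely supported measure $\nu_i$ on $[a_i,b_i]$, of total mass $w_i$, such that

$$\sum_{i\in\mathbf W}\nu_i\{T:\ T-r_i\le t<T+r_i\}\le B\qquad\text{for all }t. \tag{3}$$

Eq. (3) reflects the fact that goods delivered to $i$ at time $T$ tie up vehicle capacity throughout $[T-r_i,T+r_i)$.

Suppose that $\mathbf W$ is covered by $u\ge1$ sweeps and has a load plan of value $B$. Each customer is kept on one sweep only. The difficulty is that the sweeps and the load plan may serve a customer at very different times.

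Scale time so that $\min_i r_i=1$, and set

$$L=\lfloor\log_2\Delta\rfloor+1,\quad \eta=1+\Big\lfloor\frac{\log_2L}{16}\Big\rfloor,\quad h=2^\eta,\quad \kappa=\lceil\sqrt L\,\rceil,\quad H=4h^4 .$$

Since $\eta\le h\le 2L^{1/16}$,

$$\kappa\eta hH=O(L^{7/8})=O(L/\eta),\qquad 1\le L/\eta=O(\varphi(\Delta)). \tag{4}$$

Each support point $T$ of $\nu_i$ defines an *atom* $(i,s)$ with shift $s=T-t_i$, mass $\nu_i\{T\}$ and interval $I_i+s$. By Eq. (3), the atoms whose intervals contain a given time have total mass at most $B$. A shift $\sigma$ is *admissible* for $(i,s)$ if it lies between $0$ and $s$, endpoints included. In that case $t_i+\sigma\in[a_i,b_i]$. The atoms are grouped in five steps.

**Step 1: classes and anchors.** Customer $i$ and its atoms have *class* $j$ if $2^j\le r_i<2^{j+1}$. Put $g_j=2^j/h$. *Block* $p$ consists of classes $p\kappa,\dots,(p+1)\kappa-1$.

For a customer $i$ in block $p$, call a customer of the same sweep *long* if it is in block $p+2$ or higher. If $I_i$ meets the interval of an earlier long customer, the *anchor* of $i$ is the value $y_{i'}$ of the last long customer $i'$ before $i$. Otherwise, if $I_i$ meets the interval of a later long customer, the anchor is the value $x_{i'}$ of the first long customer $i'$ after $i$. In the remaining case $i$ is *free*. By monotonicity, the anchor of $i$ lies in $[x_i,y_i]$.

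**Step 2: pieces.** Two customers belong to the same *piece* if they have the same sweep, the same class $j$, the same values of $\lfloor x_i/g_j\rfloor$ and $\lfloor y_i/g_j\rfloor$, and the same anchor (or are both free). The intervals of a piece $P$ have a common point, so their union is an interval $I_P=[x_P,y_P)$. For each $i\in P$,

$$x_i-x_P<g_j,\qquad y_P-y_i<g_j,\qquad |I_P|\le\min\{5\cdot2^j,\;2|I_i|\}. \tag{5}$$

**Step 3: cells.** The atoms of a free piece form two *cells*, given by $s\ge0$ and $s<0$. For a piece with anchor $z$, put

$$\sigma^+=z+g_j-x_P>0,\qquad \sigma^-=z-g_j-y_P<0 .$$

Its atoms form two *outer* cells, $s\ge\sigma^+$ and $s\le\sigma^-$, and two *inner* cells, $0\le s<\sigma^+$ and $\sigma^-<s<0$.

**Step 4: batches.** The atoms of each cell are sorted by increasing $|s|$ and cut into *batches* of mass 1. Atoms are split where necessary, and only the last batch may be lighter. The first $H$ batches of a cell are *leading*, and any others are *trailing*. Every shift that occurs in a batch is admissible for all atoms of the next batch.

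**Step 5: shifts of leading batches.** A batch of piece $P$ that receives shift $\sigma$ *reserves* the interval $I_P+\sigma$. Leading batches of free pieces receive shift 0. Leading batches of outer cells receive $\sigma^+$ or $\sigma^-$, according to the cell.

On each sweep, the leading batches of all inner cells are pooled. Their atoms are sorted in sweep order and cut again into batches of mass 1, the last possibly lighter. A pooled batch receives shift 0 and reserves the interval from its first $x_i$ to its last $y_i$.

Anchors are needed because a sweep that heads straight away from the depot may have intervals of all $L$ classes through one instant. The shifts $\sigma^\pm$ move batches clear of that instant. The construction has the following properties.

**Lemma 1** For any $t$, the atoms whose intervals are within distance $4g_j$ of $t$, where $j$ is the class of the atom, have total mass $O(BL/\eta)$.

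**Lemma 2** For any sweep and any $t$, (a) there are $O(\kappa h)$ free pieces with $t\in I_P$, and (b) there are $O(\kappa\eta h)$ anchored pieces whose class $j$ and anchor $z$ satisfy $g_j\le|t-z|\le6\cdot2^j$.

**Lemma 3** Any time lies in $O((u+B)L/\eta)$ of the intervals reserved in Step 5.

**Lemma 4** Each trailing batch can be given a shift that is admissible for all its atoms, so that any time lies in $O((B+1)L/\eta)$ of the intervals they reserve.

**Theorem 1** Suppose that $\mathbf W$, with weights in $(0,1]$, is covered by $u\ge1$ sweeps and has a load plan of value $B$. Then $\mathbf W$ can be partitioned into trips of weight at most 1 that can be driven by $O(\varphi(\Delta)(u+B))$ vehicles. The trips can be found in polynomial time from the sweeps and the load plan.

Conversely, if $m$ vehicles can deliver known demands $w_i$ on time, their routes give $m$ sweeps and a load plan of value $m$. Theorem 1 therefore characterizes the minimum fleet of the deterministic multi-trip problem up to a factor $O(\varphi(\Delta))$.

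### 4.2 Timetables for stochastic demands

Write $D_i=F_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. A policy that observes $D_i$ can generate $U_i$ from its conditional distribution.

A PI policy may choose which customers to miss in a way that depends on all demands. The next lemma replaces this choice by a separate threshold for each customer.

**Lemma 5** Suppose that a PI policy satisfies Eq. (1) with $m$ vehicles. Then there are weights $w_i\in(0,1]$, numbers $\delta_i\ge0$, and a random set $\mathbf W$ independent of the actual demands, such that:

(a) the weights have a load plan of value $m$;

(b) $\mathbf W$ is always covered by at most $4m$ sweeps, and $\mathrm P\{i\notin\mathbf W\}\le\delta_i/2$;

(c) the threshold $\beta_i=\alpha_i+\delta_i/2+\varepsilon w_i/2$ is at most 1, and $X_i=D_i\mathbf 1\{U_i\le\beta_i\}$ has mean at most $2w_i$.

The policy tries to serve $i$ only if $U_i\le\beta_i$. This leaves a probability of just $\varepsilon w_i/2$ for stock-outs, so small orders must be better protected than large ones. That is done by setting stock aside for each order size.

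**Lemma 6** Let the customers of a trip place independent orders $X_i$, each with finitely many values in $[0,1]$, where $\sum_i\mathrm E X_i\le2$. A convoy of $\lceil2+6\varphi(1/\varepsilon)\rceil$ vehicles can fill or refuse each order on arrival so that customer $i$ is refused with probability at most $(\varepsilon/4)\,\mathrm EX_i$. Each filled order comes from a single vehicle.

**Theorem 2** Under Assumptions 1–5, and for any requirements $\alpha_i\in[1/2,1-\varepsilon]$,

$$m_{\rm FT}=O\big(\varphi(1/\varepsilon)\,\varphi(\Delta)\big)\,m_{\rm PI}. \tag{6}$$

In particular, for bounded spread and a fixed service level, a fixed timetable is within a constant factor of perfect information, however large the instance is.

### 4.3 Computing a timetable

The proof of Theorem 2 starts from an optimal PI policy, which is hard to compute. Any solution of the uncapacitated deterministic problem can be used instead, and the lottery over timetables is then unnecessary.

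**Corollary 1** In the setting of Theorem 2, suppose that travel times and window endpoints are integers and that the other data are rational and listed explicitly. Given $u$ sweeps that cover $\mathbf V$, one can compute an FT policy that satisfies Eq. (1) with a single timetable and

$$O\big(\varphi(1/\varepsilon)\,\varphi(\Delta)\big)\,(u+m_{\rm PI})$$

vehicles, in time polynomial in the input size and $\max_i b_i$. Sweeps with $u=O(\log^{3/2}(2n))\,m_{\rm PI}$ can be found in polynomial time.

## 5. Worst-case examples

Two examples show that neither factor in Eq. (6) can be reduced in order. In both, $\alpha_i=1-\varepsilon$ for all $i$, and the demands are independent, identically distributed and at most $1/2$. The proofs are in Appendix B.

### 5.1 Effect of the service level

The first example rests on the familiar Poisson tail of a sum of rare demands. Let $K\ge2$ be an integer with $2K^{K+1}\le1/\varepsilon$, and let $J=\lceil\ln(1/\varepsilon)\rceil$. There are $J$ sites, at distance 1 from the depot and 2 from one another. Each site holds $K$ customers with window $[1,1]$. A demand equals $1/2$ with probability $1/K$, and $1/(2K)$ otherwise.

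**Lemma 7** In this instance $\Delta=1$, $m_{\rm PI}\le4J$ and $m_{\rm RO}\ge KJ/4$.

### 5.2 Effect of the spread

Let $K\ge4$ be an integer, and let $G\ge\ln(1/\varepsilon)$ be a multiple of $K$. The network has $K$ *branches*. Each branch has $K$ *stages*, and each stage has $KG$ customers. For branch $l=1,\dots,K$, put

$$\rho_l=(16K^4)^l,\qquad d_l=\rho_l/(2K^3).$$

A customer in stage $v\in\{1,\dots,K\}$ of branch $l$ is at distance $v\rho_l$ from the depot. Two customers of that branch are at distance $d_l$ if they share a stage, and $|v-v'|\rho_l$ if their stages are $v\ne v'$. Distances between branches are measured through the depot. This is a tree metric in which each stage has been expanded into a small cluster, so the triangle inequality holds.

With $t_0=\rho_K$, the window in stage $v$ of branch $l$ is

$$[\,t_0+v\rho_l-\rho_l/2,\;\;t_0+v\rho_l+d_l/2\,]. \tag{7}$$

The demand distribution is given in Table 1, where $\varepsilon'=\max\{\varepsilon-1/(2K),0\}$.

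Table 1 Demand distribution in the second example

| Demand | Value | Probability |
|---|---|---|
| Small | $1/K^3$ | $1-1/K-\varepsilon'$ |
| Medium | $1/K$ | $1/K$ |
| Large | $1/2$ | $\varepsilon'$ |

A vehicle that leaves the depot at or after $t_0$ has time for only one customer per stage. With perfect information, such vehicles go straight to the medium demands and serve the branches one after another. Without it, they usually go to the wrong customers.

**Lemma 8** In this instance $\Delta\le(2K)^{4K}$, $m_{\rm PI}\le4G$ and $m_{\rm RO}\ge KG/10$.

**Theorem 3** For every $\Delta\ge1$ and $0<\varepsilon\le1/2$, there is an instance with spread at most $\Delta$ and all $\alpha_i=1-\varepsilon$ in which

$$m_{\rm RO}=\Omega\big(\max\{\varphi(1/\varepsilon),\varphi(\Delta)\}\big)\,m_{\rm PI}.$$

For each fixed $\varepsilon$ and unrestricted spread, there are arbitrarily large instances with $m_{\rm RO}\ge n^{1/4}m_{\rm PI}/40$.

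It follows that the order $\varphi(\Delta)$ in Theorem 1 is also optimal. A smaller order would pass through the proof of Theorem 2 and contradict Theorem 3 at $\varepsilon=1/2$.

When $\varepsilon>1/(2K)$, the large demands use up most of the permitted lateness, and the example relies on both carriers facing the same requirement. When $\varepsilon\le1/(2K)$, there are no large demands, and the same proof applies even if the RO carrier need only reach probability $1-1/(2K)$.

## 6. Conclusions

The fleet needed for on-time delivery under independent stochastic demands has been compared with the fleet needed under perfect information. For requirements in $[1/2,1-\varepsilon]$, the worst-case ratio has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ when the spread is bounded. It has order $\log\Delta/\log\log\Delta$ when $\varepsilon$ is fixed. Randomized fixed timetables with convoys attain these orders, and re-optimization cannot improve them.

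When both parameters grow, the ratio is known only to lie between the maximum and the product of the two orders. The constants in the upper bound are large, and travel cost is not controlled. The upper bound also uses convoys and postponed deliveries, so it is not a bound for the single-vehicle recourse of Zhang et al. (2016). The lower bounds do apply to that recourse.

## Appendix A. Proofs for Section 4

The following result is used three times.

**Rounding theorem** (Lenstra et al. 1990). Suppose that finitely many items, each of weight at most $w$, are divided fractionally among finitely many bins. In polynomial time, each item can be put into one bin that holds a positive fraction of it, so that no bin exceeds its fractional weight by more than $w$.

For Lemmas 1 and 4, the classes are also divided into $\lceil L/\eta\rceil$ *bands*, each of the form $j_0,\dots,j_0+\eta-1$.

**Proof of Lemma 1.** Fix a band and put $\ell=2^{j_0+1}$. Every atom of the band has an interval of length at least $\ell$, and $4g_j\le\ell$. If this interval is within distance $4g_j$ of $t$, it contains one of the five points $t+q\ell$ with $q\in\{-2,\dots,2\}$. By Eq. (3), the band contributes mass at most $5B$. ∎

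**Proof of Lemma 2.** First fix a class $j$, an anchor (or the status of being free) and a time $t'$. Consider the corresponding pieces of the sweep with $t'\in[x_P,y_P]$. By Eq. (5), their customers have $x_i$ and $y_i$ within $5\cdot2^j$ of $t'$. Hence $\lfloor x_i/g_j\rfloor$ and $\lfloor y_i/g_j\rfloor$ take $O(h)$ values each. Both are non-decreasing along the sweep, so only $O(h)$ pairs occur. There are thus $O(h)$ such pieces.

(a) If two customers of the sweep have intervals containing $t$ and their blocks differ by at least 2, the one in the lower block is not free. The free pieces with $t\in I_P$ therefore belong to at most $2\kappa$ classes. Apply the count above with $t'=t$.

(b) Fix block $p$ and put $R=2^{(p+1)\kappa}$. Intervals of block $p$ have length less than $2R$, and those of long customers have length at least $4R$.

Suppose that two customers of block $p$ have different last long predecessors $f$ and $f'$, with $f$ before $f'$. One of the two customers, say $i$, lies between $f$ and $f'$. Hence

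$$y_{f'}\ge x_{f'}+4R\ge x_i+4R\ge y_i+2R\ge y_f+2R .$$

Distinct anchors of the first kind in block $p$ are therefore at least $2R$ apart. The same holds for the second kind by reversing time.

The condition in (b) implies $|t-z|\le3R$, so the block has at most eight relevant anchors. For each of them, $|t-z|/6\le2^j\le h|t-z|$, which allows $O(\eta)$ classes. Each class has $O(h)$ pieces with that anchor, by the count above with $t'=z$. Finally, there are at most $\kappa$ blocks. ∎

**Proof of Lemma 3.** Fix $t$. By Lemma 2(a), free pieces contribute $O(u\kappa hH)$ intervals containing $t$.

A leading outer batch reserves $[z+g_j,\,z+g_j+|I_P|)$ or $[z-g_j-|I_P|,\,z-g_j)$. If this interval contains $t$, then $g_j\le|t-z|\le6\cdot2^j$. By Lemma 2(b), outer cells contribute $O(u\kappa\eta hH)$ intervals.

Call a pooled atom $(i,s)$ *active* if $t\in I_i$. Let $z$ be its anchor and $j$ its class. Since $\sigma^-<s<\sigma^+$, Eq. (5) gives $x_i+s<z+2g_j$ and $y_i+s>z-2g_j$. There are two cases.

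- If $|t-z|<g_j$, then $I_i+s$ is within $3g_j$ of $t$. By Lemma 1, these atoms have total mass $O(BL/\eta)$ over all sweeps.
- Otherwise $g_j\le|t-z|\le4\cdot2^j$, because $t$ and $z$ both lie in $[x_i,y_i]$. Each piece has pooled mass at most $2H$. By Lemma 2(b), these atoms have total mass $O(u\kappa\eta hH)$.

Now list, in sweep order, the pooled batches of one sweep whose reserved intervals contain $t$. Consider any of them other than the first and the last. Its customers have $y_i>t$ because they follow the first batch, and $x_i\le t$ because they precede the last. So this batch has mass 1 and consists of active atoms.

The number of pooled intervals containing $t$ is thus at most $2u$ plus the total active mass. Eq. (4) completes the proof. ∎

**Proof of Lemma 4.** The predecessor of a trailing batch has mass exactly 1. Its atoms therefore define a probability distribution on shifts that are admissible for the trailing batch. No mass is used for two trailing batches.

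*Case 1: $B\ge h^3$.* For an atom $(i,s)$ of a piece $P$ of class $j$, define the *type* of the atom, and of the interval $I_P+s$, as

$$\big(j,\ \lfloor(x_P+s)/g_j\rfloor,\ \lfloor(y_P+s)/g_j\rfloor\big).$$

Treat the trailing batches as items of weight 1 and the types as bins. Divide each batch among the types according to its predecessor. After rounding, the number of batches of each type is at most 1 plus the mass of atoms of that type. Give each batch a shift from its predecessor that has the assigned type.

Suppose that a reserved interval of some type contains $t$. By Eq. (5), every atom of that type has its own interval within $2g_j$ of $t$. Both endpoints of the reserved interval are within $5\cdot2^j$ of $t$, so each class has $O(h^2)$ such types. By Lemma 1, the number of reserved intervals containing $t$ is $O(BL/\eta+h^2L)$. This is $O(BL/\eta)$, since $h^2\eta\le h^3\le B$.

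*Case 2: $B<h^3$.* In a cell of class $j$, the atoms with $|s|<2h2^j$ have their intervals inside a range of length $(2h+5)2^j$. Each of these intervals contains a multiple of $2^{j+1}$, and the range contains at most $3h$ such multiples. These atoms have mass at most $3hB<H-1$, so they lie in the first $H-1$ batches. Every atom in the predecessor of a trailing batch therefore has $|s|\ge2h2^j$.

Fix a band, put $\rho=h2^{j_0}$, and divide time into *slots* $[q\rho,(q+1)\rho)$. In this band $|I_P|\le2.5\rho$, and the shifts just considered satisfy $|s|\ge2\rho$.

For each such atom $(i,s)$, choose a slot that lies between $x_P$ and $x_P+s$ and entirely within distance $2\rho$ of $x_P+s$. The trailing batch may start its reserved interval at any point of this slot, because the resulting shift lies between $0$ and $s$.

Treat each trailing batch of the band as an item of weight $|I_P|$, and divide it among the slots according to its predecessor. The atoms that choose a given slot have their intervals inside a range of length $10\rho$. Integrating Eq. (3) over this range shows that the sum of mass times $|I_i|$ over these atoms is at most $10B\rho$. Since $|I_P|\le2|I_i|$, the slot has fractional weight at most $20B\rho$. After rounding, its weight is at most $(20B+3)\rho$.

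Lay the intervals assigned to a slot end to end on an auxiliary half-line. An interval that begins there at $q'\rho+\xi$, with $q'$ an integer and $0\le\xi<\rho$, is started at time $\xi$ after the beginning of the slot. Intervals with the same $q'$ remain disjoint, and $q'$ takes $O(B+1)$ values. Since lengths are at most $2.5\rho$, any time is met by intervals from at most four slots. Each band thus contributes $O(B+1)$ intervals at any time. ∎

**Proof of Theorem 1.** Every batch now lies on one sweep, has mass at most 1, and has a shift admissible for all its atoms. The batches divide the weight $w_i$ of each customer fractionally. By the rounding theorem, each customer can be assigned to a batch containing one of its atoms, so that every batch receives weight at most 2.

Split the customers of each batch into groups of weight at most 1, opening a new group only when the next customer does not fit. Any two consecutive groups weigh more than 1 together, so there are at most three groups.

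Visit each group in sweep order at the times $t_i+\sigma$, where $\sigma$ is the shift of its batch. These times lie in the windows and respect the travel times. Each group is thus a trip, and it lies within the interval reserved by its batch.

By Lemmas 3 and 4 and Eq. (4), $O(\varphi(\Delta)(u+B))$ trips are under way at any time. Assigning the trips to idle vehicles in order of departure uses no more vehicles than this. The number of batches is at most the number of nonempty cells and sweeps plus $n$, and every step takes polynomial time. ∎

**Proof of Lemma 5.** For each demand vector and each set of on-time customers that the PI policy produces for it, keep one schedule and use it in place of all others with that set. This preserves Eq. (1) and leaves finitely many schedules.

Using independent coin tosses, choose an event $A_i$ on which $i$ is on time and which has probability exactly $\alpha_i$. Put

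$$w_i=\mathrm E[D_i\mathbf 1_{A_i}],\qquad \delta_i=\mathrm P(A_i^c\cap\{U_i\le\alpha_i\})=\mathrm P(A_i\cap\{U_i>\alpha_i\}).$$

The two expressions for $\delta_i$ agree because $\mathrm P(A_i)=\mathrm P\{U_i\le\alpha_i\}$. Clearly $\delta_i\le1-\alpha_i$.

(a) Let $\nu_i\{T\}$ be the expectation of $\mathbf 1_{A_i}$ times the amount delivered to $i$ at time $T$. This measure is supported in $[a_i,b_i]$ and has mass $w_i$.

A delivery to $i$ at time $T$ belongs to an excursion from the depot whose half-open time interval contains $[T-r_i,T+r_i)$. At most $m$ excursions contain a given time, and each delivers at most 1. Taking expectations gives Eq. (3) with $B=m$.

(b) Let $U'$, $U''$ and $U'''$ be independent copies of the vector $U$. Simulate the PI policy on the demands generated by $U'$, $1-U'$, $U''$ and $U'''$, with fresh random choices in each run. Let $\mathbf W$ be the set of customers $i$ for which $A_i$ occurs in at least one run. Such a customer is visited during its window in that run, so the $4m$ simulated vehicles give sweeps that cover $\mathbf W$.

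Since $\alpha_i\ge1/2$, at least one of $U_i'$ and $1-U_i'$ is at most $\alpha_i$. So $A_i$ fails in both of the first two runs with probability at most $2\delta_i$. It fails in each remaining run independently with probability at most $1/2$. Hence $\mathrm P\{i\notin\mathbf W\}\le\delta_i/2$.

(c) Both $\delta_i$ and $\varepsilon w_i$ are at most $1-\alpha_i$, so $\beta_i\le1$. The event $A_i$ has probability $\alpha_i$, and its part with $U_i>\alpha_i$ has probability $\delta_i$. Since $F_i$ is non-decreasing,

$$\int_0^{\alpha_i}F_i\le w_i,\qquad \int_{\alpha_i}^{\alpha_i+\delta_i/2}F_i\le\frac12\int_{\alpha_i}^{\alpha_i+\delta_i}F_i\le\frac{w_i}2. \tag{A.1}$$

As $F_i\le1$, it follows that $\mathrm EX_i=\int_0^{\beta_i}F_i\le w_i+w_i/2+\varepsilon w_i/2\le2w_i$. ∎

**Proof of Lemma 6.** Say that a positive order has *size* $q\in\{0,1,\dots\}$ if it lies in $(2^{-q-1},2^{-q}]$. Let $\mu_q$ be the expected number of orders of size $q$. Then $\sum_q2^{-q}\mu_q\le2\sum_i\mathrm EX_i\le4$.

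Put $\theta=\ln(16/\varepsilon)>e$. For each of the finitely many sizes that occur, load

$$s_q=\left\lceil\frac{\theta\mu_q+\ln(2^{q+3}/\varepsilon)}{\ln\theta}\right\rceil$$

lots of $2^{-q}$ units each. An order of size $q$ is filled from an unused lot of that size, and is refused if none remains. Zero orders need no action.

Since $\sum_{q\ge0}2^{-q}\ln(2^{q+3}/\varepsilon)=2\theta$, the total load is at most

$$2+\frac{4\theta+2\theta}{\ln\theta}=2+6\varphi(1/\varepsilon).$$

The lot sizes are powers of two. Loading them in decreasing order therefore fills every vehicle exactly, except possibly the last.

Let $N$ be the number of customers other than $i$ whose orders have size $q$. By independence and Markov's inequality,

$$\mathrm P\{N\ge s_q\}\le\theta^{-s_q}\,\mathrm E\,\theta^N\le\theta^{-s_q}e^{(\theta-1)\mu_q}\le\varepsilon2^{-q-3}.$$

The variable $N$ is independent of $X_i$. Hence $i$ is refused with probability at most

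$$\sum_q\mathrm P\{X_i\text{ has size }q\}\,\varepsilon2^{-q-3}\le\frac\varepsilon4\,\mathrm EX_i .$$

This is the required bound. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $m=m_{\rm PI}$, and draw $\mathbf W$ before the day begins. Theorem 1, with $u=4m$ and $B=m$, divides $\mathbf W$ into trips of weight at most 1 for $O(\varphi(\Delta))\,m$ vehicles. On each trip $\sum_i\mathrm EX_i\le2$.

Replace each vehicle by the convoy of Lemma 6, and let it serve the orders $X_i$. All other demand is postponed. This is an FT policy with the fleet size in Eq. (6).

Customer $i$ is on time if $U_i\le\beta_i$, $i\in\mathbf W$, and its order is not refused. The timetable is independent of the orders, so Lemma 6 applies conditionally on it. Therefore

$$\mathrm P\{i\text{ is on time}\}\ge\beta_i-\frac{\delta_i}2-\frac\varepsilon4\cdot2w_i=\alpha_i ,$$

and Eq. (1) holds. ∎

**Proof of Corollary 1.** Take $\mathbf W=\mathbf V$ and $w_i=\int_0^{\alpha_i}F_i$. By Eq. (A.1), scaling down the measures of Lemma 5(a) gives a load plan of value $m_{\rm PI}$ for these weights.

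Move each support point $T$ to $\lfloor T\rfloor$. The new load at an integer time $t$ equals the old load just before $t+1$, and it is constant on $[t,t+1)$. The linear program that minimizes $B$ over load plans with integer support thus has value at most $m_{\rm PI}$. Its size is polynomial in the input size and $\max_i b_i$.

Solve this program, apply Theorem 1, and use the thresholds $\beta_i=\alpha_i+\varepsilon w_i/2$. The proof of Theorem 2 applies with $\delta_i=0$.

For the last claim, let $\mathbf S\subseteq\mathbf V$. The PI policy serves at least $|\mathbf S|/2$ customers of $\mathbf S$ on time in expectation. Some sweep therefore contains at least $|\mathbf S|/(2m_{\rm PI})$ of them.

Finding a sweep with the most customers of $\mathbf S$ is the orienteering problem with time windows. It has a polynomial-time approximation algorithm with ratio $\gamma=O(\sqrt{\log n/\log\log n})$ (Zhao and Xiao 2026b, Theorem 2). Applying it repeatedly to the uncovered customers covers $\mathbf V$ with $O(\gamma\log(2n))\,m_{\rm PI}$ sweeps. ∎

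## Appendix B. Proofs for Section 5

If $N$ is a sum of independent indicators with mean at most $\mu$, then

$$\mathrm P\{N\ge3\mu\}\le e^{-3\mu}\,\mathrm Ee^N\le e^{(e-4)\mu}\le e^{-\mu}. \tag{B.1}$$

**Proof of Lemma 7.** A PI carrier sends one vehicle to each site for the demands of size $1/(2K)$, and one more vehicle for each demand of size $1/2$. The number of the latter has mean $J$. By Eq. (B.1), $4J$ vehicles serve all customers on time with probability at least $1-e^{-J}\ge1-\varepsilon$.

Under an RO policy, the vehicles that reach a site by time 1 are dispatched before any demand is known. If there are fewer than $KJ/4$ vehicles, some site receives fewer than $K/4$ in expectation. With probability greater than $1/2$, it then receives fewer than $K/2$.

Independently, all demands at that site equal $1/2$ with probability $K^{-K}$. If both events occur, one of its $K$ customers is late. Some customer is therefore late with probability greater than $1/(2K^{K+1})\ge\varepsilon$. ∎

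**Proof of Lemma 8.** The spread is $K(16K^4)^{K-1}\le(2K)^{4K}$.

*Perfect information.* Give each branch $G/K$ vehicles for the small demands. Each of them leaves for branch $l$ at time $t_0-\rho_l/2$ and visits $K^2$ customers in every stage, moving outwards. Its travel within stages takes at most $K^3d_l=\rho_l/2$ in total, so it meets the windows in Eq. (7). Its load is at most 1.

A further $3G$ vehicles start at time $t_0$ and serve branches $1,\dots,K$ in turn, reloading between branches. Each moves outwards and serves at most one medium demand per stage, so its load on a branch is at most 1. Branch $l'$ takes at most $2K\rho_{l'}$. These vehicles therefore leave for branch $l$ between $t_0$ and

$$t_0+\sum_{l'<l}2K\rho_{l'}\le t_0+\frac{4K\rho_l}{16K^4}=t_0+\frac{d_l}2,$$

and they also meet the windows. Large demands are served late.

A medium demand is missed only if at least $3G$ others occur in its stage. By Eq. (B.1), this has probability at most $e^{-G}\le\varepsilon$. Each customer is thus late with probability at most $\varepsilon'+\varepsilon/K\le\varepsilon$. Hence $m_{\rm PI}\le4G$.

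*Re-optimization.* Suppose that $M$ vehicles satisfy Eq. (1). A demand is medium or large with probability at least $\varepsilon+1/(2K)$. Each customer is therefore on time with a medium or large demand with probability at least $1/(2K)$. As $n=K^3G$, the expected number of such customers is at least $K^2G/2$.

Call an excursion from the depot *early* if it starts before $t_0$, and *fresh* otherwise. All windows open after $t_0$, so each vehicle has at most one early excursion that delivers during a window.

After a fresh excursion to branch $l$, a vehicle is back at the depot no sooner than $t_0+2\rho_l$. It can then meet no window of that branch. Each vehicle thus has at most $K$ fresh excursions that deliver during a window. In total, at most $(K+1)M$ units are delivered during windows, so at most $2(K+1)M$ large demands are met on time.

Call customer $i$ *targeted* if a fresh excursion reaches it by time $b_i$. A fresh excursion cannot reach stage $v$ of branch $l$ before $t_0+v\rho_l$, and the window closes $d_l/2$ later. Customers of the stage are $d_l$ apart. Each vehicle therefore targets at most one customer per stage, and it arrives there along an arc from outside the stage.

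Such an arc has length at least $\rho_l$, so it is entered no later than $b_i-\rho_l<a_i$. Whether $i$ is targeted is thus decided before $D_i$ is known, and is independent of $D_i$. At most $K^2M$ customers are targeted, so at most $KM$ targeted customers have medium demands in expectation.

A medium demand that is met on time without being targeted is supplied entirely by early excursions. These deliver at most $M$ units during windows, which is enough for at most $KM$ medium demands. Altogether,

$$\frac{K^2G}2\le2(K+1)M+KM+KM\le5KM ,$$

so $M\ge KG/10$. ∎

**Proof of Theorem 3.** In Lemma 7, take the largest $K\ge2$ with $2K^{K+1}\le1/\varepsilon$. The ratio is at least $K/16=\Omega(\varphi(1/\varepsilon))$. In Lemma 8, take the largest $K\ge4$ with $(2K)^{4K}\le\Delta$. The ratio is at least $K/40=\Omega(\varphi(\Delta))$.

If either $K$ does not exist, the corresponding value of $\varphi$ is bounded by an absolute constant, and a one-customer instance suffices. The instance with the larger ratio proves the first claim.

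For the second claim, take any $K\ge\max\{4,\ln(1/\varepsilon)\}$ and $G=K$ in Lemma 8. Then $n=K^4$ and the ratio is at least $K/40$. ∎
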